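# How to Share a GPU Budget When Jobs Can Sandbag

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An organization that trains ML models in the cloud often has one GPU budget and several teams drawing on it. Li, Berg, Mukhopadhyay and Harchol-Balter [1] determined how such a budget should be spent. Their policy, $\pi^*$, starts each job on arrival and runs it on a fixed number of GPUs, its *width*, computed from the loads and speedup functions. It minimizes mean response time subject to a time-average budget. The policy has since been built into a scheduler that measures speedup functions by profiling the jobs [2].

A profile, however, measures code that a team wrote. The team cannot make its code look faster than it is, but it can make it slower at any widths it likes. We call this *sandbagging*. Cluster users have been known to waste computation in order to influence a scheduler [3]. Yet, to our knowledge, work on mean response time for parallelizable jobs treats speedup functions as outside the users' control, even when they must be learned [4].

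**The Problem.** Can a team get its results sooner by making its code slower? Under $\pi^*$ it can. A team that wants width $K$ slows its jobs at smaller widths until their speedup is linear up to $K$. Width $K$ then costs no more GPU-hours than width 1, so $\pi^*$ grants it. In this way one team can take almost all of the budget that the others do not need for stability.

Consider the example of [1], where two job types each have arrival rate $0.4$ and mean size 1. Type 1 follows Amdahl's law with parallel fraction $0.8$, and type 2 has speedup $\sqrt k$. With a budget of 2 GPUs, $\pi^*$ uses widths 6 and 9, and both types have mean response time $0.333$. If team 2 sandbags with $K=15$, its mean response time falls to $0.258$, while that of team 1 rises to $0.689$.

We ask how much response time, or how much extra budget, it costs to remove this incentive without charging the teams money.

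**Our Model.** There are $M$ teams, and team $i$ submits the type-$i$ jobs. A type-$i$ job of size $x$ takes time $x/s_i(k)$ on $k\ge1$ GPUs, where $k$ may be fractional. We assume that:

- $s_i$ is continuous, nondecreasing and concave on $[1,\infty)$, with $s_i(1)=1$;
- $s_i(k)/k$ is nonincreasing and tends to 0.

These are the properties used in [1], plus the limit, which makes optimal widths finite. As in [1], the sample path is *well-behaved*: for each type, the empirical arrival rate and mean size converge to positive finite limits $\lambda_i$ and $\mathbb E[X_i]$. The load of team $i$ is $\rho_i=\lambda_i\mathbb E[X_i]$. A *workload* $W$ is such a path together with the speedup functions. It is *stable* for budget $b$ if $\sum_i\rho_i<b$.

We consider policies whose time-average number of GPUs and per-team mean response times $\mathbb E[T_i]$ exist. Put $N_i=\lambda_i\mathbb E[T_i]$ and $N=\sum_iN_i$. Since $N$ is the total arrival rate times the overall mean response time, ratios of $N$ are ratios of mean response times. Define
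$$n_i(k)=\frac{\rho_i}{s_i(k)},\qquad c_i(k)=\frac{\rho_i k}{s_i(k)} .$$
Li et al. [1, Lemmas 2 and 3] show that fixed widths $k_i$ give $N_i=n_i(k_i)$ and use budget $\sum_ic_i(k_i)$. They also show that the best value of $N$, attained by $\pi^*$, is
$$\mathrm{OPT}(W,b)=\min\Big\{\sum_i n_i(k_i):\ \sum_i c_i(k_i)\le b\Big\}.$$

Team $i$ *slows down* by multiplying its job sizes by a constant and changing to another speedup function of the above kind, so that $\tilde n_i(k)\ge n_i(k)$ for all $k$. Tildes always denote quantities after a slowdown. Arrival times do not change. The team is held to the speed it presents, which a scheduler can enforce by withholding early results.

A *rule* assigns, to each budget $b$ and each workload stable for $b$, a policy that meets the budget. Comparing stable workloads at the same $b$, we call a rule

- *sandbag-proof* if no team can lower its own $N_i$ by slowing down alone;
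- *strongly sandbag-proof* if no slowdown by any set of teams lowers any $N_i$.

The strong version also prevents one team from sandbagging as a favor to another.

For $\beta\ge1$, let $\alpha(M,\beta)$ be the infimum of the numbers $\alpha$ for which some sandbag-proof rule guarantees
$$N\le\alpha\cdot\mathrm{OPT}(W,b/\beta)$$
for all $b$ and all $M$-team workloads stable for $b/\beta$. Thus the rule has $\beta$ times the budget of $\pi^*$, and $\pi^*$ faces honest teams. Define $\alpha^+(M,\beta)$ in the same way for strongly sandbag-proof rules.

**Our Results.** In this model we find the following worst-case losses exactly.

| | Same budget, $M$ teams | $\beta$ times the budget, worst case over $M$ |
|---|---|---|
| Sandbag-proof | $\dfrac{M+1}{2}$ | $\dfrac{\beta^2}{4(\beta-1)}$ for $1<\beta\le2$ |
| Strongly sandbag-proof | $\dfrac{M+1}{2}$ | $1+\dfrac{1}{4(\beta-1)}$ for $\beta>1$ |

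At the same budget, the loss grows linearly with the number of teams. For sandbag-proof rules, one third more budget cuts it to $4/3$ for any number of teams, and twice the budget removes it. For two teams we find the whole curve $\alpha(2,\beta)$, and one third more budget already removes the loss.

Our rules keep the simplicity of $\pi^*$. They use fixed widths, never queue a job, and need only the loads and speedup functions. The lower bounds hold even for rules that queue, randomize, resize jobs and know the future. A single rule, which does not depend on $\beta$, attains the entire curve $\beta^2/(4(\beta-1))$. In the example above, with the same budget of 2, it uses widths of about $5.4$ and $9.8$ and has mean response time $0.334$.

The closest earlier result is due to Koutsoupias [5]. He proved the tight ratio $(M+1)/2$ for truthfully assigning one task, without payments, to one of $M$ machines that are bound by their declared times (see also [6]). Costs there are linear, and machines may also understate them. Our lower bound at $\beta=1$ adapts his argument. Our upper bound holds for arbitrary convex tradeoffs, and the results for $\beta>1$ have no counterpart there.

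Our rules promise each team an outcome and then deliver it as cheaply as possible. Guo and Shmaya [7] use this idea to minimize additive regret against one agent who can hide projects. Degrading service in place of payments is the idea of money burning [8] and partial allocation [9]. Incentives have also been studied for the fair sharing of fixed clusters [3, 10, 11].

## 2 Results and Analysis

The function $n_i$ is continuous and nonincreasing. The function $c_i$ is continuous, nondecreasing and unbounded. Both equal $\rho_i$ at $k=1$. Let
$$g_i(y)=\min\{c_i(k):\ n_i(k)\le y\},$$
with $g_i(y)=\infty$ if no such $k$ exists. A slowdown gives $\tilde g_i\ge g_i$ and $\tilde\rho_i\ge\rho_i$.

**Definition 1 (Target policy).** Given targets $\tau_i$ with $g_i(\tau_i)<\infty$, run team $i$ at the smallest fixed width $k$ with $n_i(k)\le\tau_i$.

This policy uses budget $\sum_ig_i(\tau_i)$ and gives
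$$N_i=\min\{\tau_i,\rho_i\}.\tag{1}$$
Hence a slowdown can lower $N_i$ only if it lowers $\tau_i$.

**Definition 2 (Half-weight rule).** Use the targets
$$\tau_i=\min\Big\{n_i(k_i)+\tfrac12\sum_{j\ne i}n_j(k_j):\ \sum_jc_j(k_j)\le b\Big\}.$$

**Definition 3 (Toll rule).** For $\nu\ge0$ let
$$\ell_i(\nu)=\inf_{k\ge1}\big(n_i(k)+\nu c_i(k)\big),\qquad G(\nu)=\sum_ig_i(\ell_i(\nu)).$$
Use the targets $\tau_i=\ell_i(\nu)$, where $\nu\ge0$ is the least value with $G(\nu)\le b$.

The toll rule gives a team the best response time it could reach if each GPU-hour cost it $\nu$ hours of waiting. The job does not actually wait. It runs on fewer GPUs, and this saves budget. We show below that both rules are well defined and meet the budget.

**Theorem 1 (Same budget).** *For every $M$, $\alpha(M,1)=\alpha^+(M,1)=(M+1)/2$. The half-weight rule attains this value.*

**Theorem 2 (Larger budget).**

*(a) The toll rule is sandbag-proof. For every $1<\beta\le2$ and every workload stable for $b/\beta$, it satisfies*
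$$N\le\frac{\beta^2}{4(\beta-1)}\,\mathrm{OPT}(W,b/\beta).$$
*Moreover, $\alpha(M,\beta)\to\beta^2/(4(\beta-1))$ as $M\to\infty$.*

*(b) For every $\beta>1$ and every $M$, $\alpha^+(M,\beta)\le1+1/(4(\beta-1))$, with equality in the limit $M\to\infty$.*

**Theorem 3 (Finitely many teams).** *For every $\beta\ge1$, $\alpha(2,\beta)=\max\{1,\tfrac32(2-\beta)\}$. For every $M$ and $1<\beta\le2$,*
$$\frac{(M+1)\beta^2}{2\beta+4M(\beta-1)}\ \le\ \alpha(M,\beta)\ \le\ \min\Big\{\frac{M+1}2,\ \frac{\beta^2}{4(\beta-1)}\Big\},\tag{2}$$
*and these bounds differ by a factor of at most 2.*

**Outline of our proof:** Section 2.1 analyzes the half-weight rule through a Euclidean projection. Section 2.2 analyzes the toll rule through an inequality for a single team. Section 2.3 gives one construction that yields all of the lower bounds, and Section 2.4 combines the pieces.

### 2.1 The half-weight rule

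We first restate the averaging argument of [1, Lemma 1] in the form we need.

**Lemma 1 (Convex costs).** *Each $g_i$ is nonincreasing, convex and lower semicontinuous.*

*Proof.* Monotonicity is immediate. The epigraph of $g_i$ is the set of $(y,z)$ with $y\ge n_i(k)$ and $z\ge c_i(k)$ for some $k$. It is closed, because $n_i$ and $c_i$ are continuous and a bound on $c_i(k)$ bounds $k$.

For convexity, take widths $k_1,k_2$ and $\theta\in[0,1]$, and put
$$y=\theta n_i(k_1)+(1-\theta)n_i(k_2),\qquad z=\theta c_i(k_1)+(1-\theta)c_i(k_2).$$
Then $k=z/y$ is the average of $k_1$ and $k_2$ with weights $\theta n_i(k_1)/y$ and $(1-\theta)n_i(k_2)/y$. Concavity gives $s_i(k)\ge\rho_i/y$. Thus $n_i(k)\le y$ and $c_i(k)=kn_i(k)\le z$. $\square$

Consequently the set
$$S_b=\Big\{y\in\mathbb R^M:\ \sum_ig_i(y_i)\le b\Big\}$$
is closed and convex. It lies in the nonnegative orthant and contains $(\rho_1,\dots,\rho_M)$. It is also *upward closed*: raising a coordinate keeps a point in the set. A slowdown can only shrink it.

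The half-weight targets come from $M$ different optimization problems, each of which may spend the whole budget in its own way. The next lemma shows that they can nevertheless be met together.

**Lemma 2 (Half weights suffice).** *Let $S\subseteq\{y\in\mathbb R^M:y\ge m\}$ be nonempty, closed, convex and upward closed. Put*
$$\tau_i=\min_{y\in S}\Big(y_i+\tfrac12\sum_{j\ne i}(y_j-m_j)\Big).$$
*Then $(\tau_1,\dots,\tau_M)\in S$.*

*Proof.* By translation we may take $m=0$. Let $u$ be the point of $S$ nearest to the origin. Every $y\in S$ satisfies $\langle u,y-u\rangle\ge0$, which is equivalent to $\|u-y/2\|_2\le\|y\|_2/2$. Since $y\ge0$,
$$u_i\le\frac{y_i+\|y\|_2}2\le\frac{y_i+\|y\|_1}2=y_i+\tfrac12\sum_{j\ne i}y_j .$$
Minimizing over $y$ gives $u_i\le\tau_i$ for each $i$. As $S$ is upward closed, $\tau\in S$. $\square$

**Lemma 3 (Guarantee of the half-weight rule).** *The half-weight rule meets the budget, is strongly sandbag-proof, and has $N\le\frac{M+1}2\mathrm{OPT}(W,b)$.*

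*Proof.* Its targets are those of Lemma 2 with $S=S_b$ and $m=0$, so it meets the budget. A slowdown shrinks $S_b$, so it lowers no target. Finally, evaluate every minimum in Definition 2 at the widths of $\pi^*$ and add. Each $n_j$ appears with total weight $1+(M-1)/2$. $\square$

For two teams, the reference point $m$ lets us exploit extra budget.

**Lemma 4 (Two teams).** *For $1\le\beta\le4/3$, $\alpha(2,\beta)\le\frac32(2-\beta)$.*

*Proof.* Put $b_0=b/\beta$ and
$$m_i=\min\{n_i(k):\ k=1\text{ or }c_i(k)\le b_0\}.$$
Use the targets of Lemma 2 for $S=S_b\cap\{y\ge m\}$, which contains $(\rho_1,\rho_2)$. They meet the budget. If team $i$ slows down, then $S_b$ shrinks, $m_i$ does not fall, and the other coordinate of $m$ is unchanged. So $\tau_i$ is the minimum of the same function over a smaller set, and the rule is sandbag-proof.

Now let $W$ be stable for $b_0$, and let $y^*$ be the vector $(N_1,N_2)$ under $\pi^*$ at budget $b_0$. Then $y^*\ge m$ and $g_i(m_i)\le b_0$. By Lemma 1, the point $y=(2-\beta)y^*+(\beta-1)m$ satisfies
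$$g_1(y_1)+g_2(y_2)\le(2-\beta)b_0+2(\beta-1)b_0=b.$$
Hence $y\in S$, and
$$\tau_1+\tau_2\le\tfrac32(y_1+y_2)-\tfrac12(m_1+m_2)=\tfrac32(2-\beta)\,\mathrm{OPT}(W,b_0)+\tfrac{3\beta-4}2(m_1+m_2).$$
The last term is nonpositive. $\square$

### 2.2 The toll rule

At a fixed toll, slowing down cannot lower a target. A team can also move the toll, however, so sandbag-proofness needs an argument.

**Lemma 5 (The toll rule is sandbag-proof).** *The least toll $\nu$ in Definition 3 exists, and $G(\nu)=b$ if $\nu>0$. No nonempty set of teams can slow down so that every member strictly gains.*

*Proof.* Each $\ell_i$ is finite, concave and nondecreasing on $[0,\infty)$. As an infimum of continuous functions it is upper semicontinuous, so it is continuous, including at 0. By Lemma 1, $G$ is nonincreasing and lower semicontinuous.

For $\nu>0$, the infimum defining $\ell_i(\nu)$ is attained at some $\hat k$, and $n_i(\hat k)<\ell_i(\nu)$. Thus $\ell_i(\nu)$ is interior to the set where $g_i$ is finite, and $G$ is finite and continuous on $(0,\infty)$. Since $\ell_i(1)\ge\rho_i$, we have $G(1)=\sum_i\rho_i<b$. This proves the first sentence.

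Suppose that the teams in a nonempty set $A$ slow down and all strictly gain, and that the toll changes from $\nu$ to $\tilde\nu$. By (1), $\tilde\ell_i(\tilde\nu)<\ell_i(\nu)$ for $i\in A$. Since $\tilde\ell_i\ge\ell_i$, this forces $\tilde\nu<\nu$.

By continuity there is $\nu'\in(\tilde\nu,\nu)$ with $\ell_i(\nu')\ge\tilde\ell_i(\tilde\nu)$ for all $i\in A$. The same inequality holds for $i\notin A$, where $\tilde\ell_i=\ell_i$. Therefore
$$G(\nu')\le\sum_ig_i\big(\tilde\ell_i(\tilde\nu)\big)\le\sum_i\tilde g_i\big(\tilde\ell_i(\tilde\nu)\big)\le b,$$
contradicting the minimality of $\nu$. $\square$

The next lemma measures how much budget is saved by running a job on fewer GPUs instead of making it wait.

**Lemma 6 (Single-team inequality).** *Let $\nu>0$, $\beta\ge1$ and $\tau=\ell_i(\nu)$. For every width $k$,*
$$(\beta-1)\tau+\nu g_i(\tau)\le\frac{\beta^2}4\,n_i(k)+\beta\nu\,c_i(k).\tag{3}$$

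*Proof.* Write $n=n_i(k)$ and $c=c_i(k)$. By definition, $\tau\le n+\nu c$.

If $n\le\tau$, then $g_i(\tau)\le c$. The left side of (3) is then at most $(\beta-1)n+\beta\nu c$, and $\beta-1\le\beta^2/4$.

If $n>\tau$, let $\hat n$ and $\hat c$ be the values of $n_i$ and $c_i$ at a width attaining $\ell_i(\nu)$. Then $\nu\hat c=\tau-\hat n>0$. Put $\theta=(\tau-\hat n)/(n-\hat n)$, so that
$$\tau=(1-\theta)\hat n+\theta n,\qquad 0<\theta\le\tau/n,\qquad(1-\theta)\nu\hat c=\theta(n-\tau).$$
By Lemma 1,
$$\nu g_i(\tau)\le(1-\theta)\nu\hat c+\theta\nu c\le\tau-\frac{\tau^2}n+\nu c.$$
The left side of (3) is thus at most $\beta\tau-\tau^2/n+\nu c\le\beta^2n/4+\nu c$. $\square$

**Lemma 7 (Guarantee of the toll rule).** *If $\beta>1$ and $W$ is stable for $b/\beta$, the toll rule has $N\le\frac{\beta^2}{4(\beta-1)}\mathrm{OPT}(W,b/\beta)$.*

*Proof.* If $\nu=0$, each $N_i$ equals $\inf_kn_i(k)$. Then $N\le\mathrm{OPT}(W,b/\beta)$, which suffices because the stated factor is at least 1.

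If $\nu>0$, apply (3) at the widths that $\pi^*$ uses with budget $b/\beta$, and sum over teams. Since $N\le\sum_i\tau_i$ and $G(\nu)=b$,
$$(\beta-1)N+\nu b\le\frac{\beta^2}4\mathrm{OPT}(W,b/\beta)+\beta\nu\cdot\frac b\beta .$$
The terms containing $\nu$ cancel. $\square$

For the strong property, we choose a toll that no slowdown can reduce.

**Lemma 8 (A strongly sandbag-proof toll).** *For $\beta>1$, $\alpha^+(M,\beta)\le1+\frac1{4(\beta-1)}$.*

*Proof.* Put $b_0=b/\beta$. If $W$ is not stable for $b_0$, use width 1 for every team. Otherwise use the targets $\tau_i=\ell_i(\nu)$ with
$$\nu=\frac{\mathrm{OPT}(W,b_0)}{4(b-b_0)}>0 .$$
Apply (3), with its parameter $\beta$ set to 1, at the optimal widths for $b_0$. Summing gives
$$\nu G(\nu)\le\tfrac14\mathrm{OPT}(W,b_0)+\nu b_0=\nu b,$$
so the budget is met. Evaluating each $\ell_i(\nu)$ at the same widths gives $N\le\mathrm{OPT}(W,b_0)+\nu b_0$, which is the claimed bound.

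Consider any slowdown. If the new workload is stable for $b_0$, then so was the old one, and neither $\nu$ nor any function $\ell_i$ falls. Otherwise $\tilde N_i=\tilde\rho_i\ge\rho_i\ge N_i$ for all $i$. $\square$

### 2.3 Lower bounds

Here a rule may use any policy, including one that sees the whole sample path. If it randomizes, the long-run averages must exist almost surely, and $N_i$ and the budget used are read as expectations.

**Lemma 9 (Lower bound).** *Let $\beta\ge1$, let $J\in\{1,\dots,M\}$, and put $D=M-\beta(M-J)$. Then*
$$\alpha(M,\beta)\ge\frac{(M+1)D}{J(J+1)},\qquad\alpha^+(M,\beta)\ge1+\frac{(M-J)D}{J(J+1)}.$$

*Proof.* Fix a well-behaved sample path in which every team has arrival rate 1 and mean size 1. Call its sizes the *base sizes*. For $L\ge2$, define three kinds of team.

| Kind | Job sizes | Speedup |
|---|---|---|
| flexible | base sizes | $(\min\{k,L^2\}+L-1)/L$ |
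| linear | $L$ times base sizes | $\min\{k,L^2\}$ |
| sequential | base sizes | $1$ |

All three speedups satisfy our assumptions. A flexible team can slow down to either of the other two kinds.

Let $W_A$ be the workload in which the teams in $A$ are flexible and the rest are linear. Put $b_0=(M-J)L+J+1$ and $b=\beta b_0$. Then $W_A$ is stable for $b_0$ whenever $|A|\ge J$. If $|A|=J$, using width 1 in $A$ and width $L^2$ elsewhere shows that
$$\mathrm{OPT}(W_A,b_0)\le J+(M-J)/L.\tag{4}$$

Fix a sandbag-proof rule with a finite guarantee, and run it with budget $b$. We first show that, whenever $|A|\ge J$,
$$\sum_{i\in A}N_i(W_A)\ge D_L:=\frac{ML-b}{L-1}.\tag{5}$$

Consider a job with base size $x$ and response time $T$ that uses $H$ GPU-hours. A linear job works at rate at most $k$, so $H\ge Lx$. A flexible job works at rate at most $(k+L-1)/L$, so $H\ge Lx-(L-1)T$.

The guarantee makes every team's average response time converge to a finite limit. So the response time of a team's $j$th job is $o(j)$. For any $\varepsilon>0$ and all large $t$, every job that arrives by time $(1-\varepsilon)t$ therefore finishes by time $t$. Sum the bounds on $H$ over these jobs, divide by $t$, and let $t\to\infty$ and then $\varepsilon\to0$. This gives
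$$b\ge ML-(L-1)\sum_{i\in A}N_i(W_A),$$
after taking expectations if the rule randomizes. This is (5).

Next we use sandbag-proofness. For $i\notin A$, team $i$ can turn $W_{A\cup\{i\}}$ into $W_A$ by slowing down. Hence
$$\sum_{|A|=J}\sum_{i\notin A}N_i(W_A)\ \ge\sum_{|A|=J}\sum_{i\notin A}N_i(W_{A\cup\{i\}})=\sum_{|B|=J+1}\sum_{i\in B}N_i(W_B)\ \ge\binom M{J+1}D_L .$$
So some $A$ of size $J$ satisfies
$$\sum_{i\notin A}N_i(W_A)\ge\frac{M-J}{J+1}D_L.\tag{6}$$
Adding (5) and (6) gives $N(W_A)\ge(M+1)D_L/(J+1)$. Divide by (4) and let $L\to\infty$. Since $D_L\to D$, the first claim follows.

If the rule is strongly sandbag-proof, take the same $A$ and make its teams sequential. The workload remains stable for $b_0$ and still satisfies (4). No $N_i$ falls, so (6) persists. Each sequential team has $N_i\ge1$, so $N\ge J+(M-J)D_L/(J+1)$. The second claim follows in the same limit. $\square$

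### 2.4 Returning to the theorems

Let $1\le\beta\le2$ and put $a=M(\beta-1)/\beta\in[0,M/2]$. Choose $J\in\{1,\dots,M\}$ with $J-1\le2a\le J$. Then $D=\beta(J-a)$, and
$$(J-a)(4a+2)-J(J+1)=(J-2a)(2a-J+1)\ge0 .$$
Lemma 9 therefore gives
$$\alpha(M,\beta)\ge\frac{(M+1)\beta}{4a+2}=\frac{(M+1)\beta^2}{2\beta+4M(\beta-1)}.\tag{7}$$

*Proof of Theorem 1.* At $\beta=1$, (7) reads $\alpha(M,1)\ge(M+1)/2$. By Lemma 3, $\alpha(M,1)\le\alpha^+(M,1)\le(M+1)/2$. $\square$

*Proof of Theorem 2.* Part (a) follows from Lemmas 5 and 7, together with (7) as $M\to\infty$.

The upper bound in (b) is Lemma 8. For the lower bound, let $M\to\infty$ in Lemma 9, choosing $J$ so that $(M-J)/J\to r=1/(2(\beta-1))$. The bound on $\alpha^+$ tends to
$$1+r\big(1-(\beta-1)r\big)=1+\frac1{4(\beta-1)}.\qquad\square$$

*Proof of Theorem 3.* Note that $\alpha(M,\beta)$ is nonincreasing in $\beta$. For $M=2$, Lemma 9 with $J=1$ and $J=2$ gives the lower bounds $\frac32(2-\beta)$ and 1. Lemma 4 matches the first for $\beta\le4/3$, and by monotonicity it matches the second for $\beta\ge4/3$.

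The bounds in (2) follow from (7) and Theorems 1 and 2. The reciprocal of the lower bound is
$$\frac2{(M+1)\beta}+\frac M{M+1}\cdot\frac{4(\beta-1)}{\beta^2}.$$
Each term is at most the reciprocal of the upper bound, which gives the factor 2. $\square$

## 3 Conclusion

The optimal rental policy of [1] rewards teams for writing slower code. For concave speedups and fixed arrival times, removing this reward costs a worst-case factor of exactly $(M+1)/2$ at the same budget. With a larger budget the cost is bounded independently of $M$, and fixed width policies attain the best such bound. When $M\ge3$ and $1<\beta<2$, we have determined $\alpha(M,\beta)$ only to within a factor of 2. We leave open whether the first bound of Lemma 9, maximized over $J$, is exact there too.
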